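# Intra-Indexability for AoI in Mobile Edge Computing: Committed versus Interruptible Servers with General Computing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested index for minimizing the *Age-of-Information* (AoI) in *Mobile Edge Computing* (MEC) rests on *intra-indexability*: the passive set of a server should grow with its price. Yang *et al.* assert this property for linear age and shifted geometric computing times. We show that it depends on whether a running task can be dropped. A *committed* server, which finishes every task it starts, is intra-indexable for any number of heterogeneous servers. This holds for every unbounded, nondecreasing, submultiplicative age penalty and all computing-time laws with finite expected penalty per task. Conversely, for every non-deterministic law with finite second moment, there is a system in which an *interruptible* server with that law is not intra-indexable. For linear age and shifted geometric times with a positive shift, every interruptible server fails for suitable prices of the other servers, with or without task migration. We also give a variational formula for the nested index when all servers are committed, valid when the index is positive and every server can deliver the given age. All results concern the single-user sub-problem that defines the index.

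**Index Terms:** mobile edge computing, age of information, indexability, nested index, preemptive, non-preemptive.

## I. Introduction

### A. Motivation

When many users share heterogeneous edge servers, exact AoI minimization is a Markov Decision Process (MDP) with a very large state space. Index methods put a price on each server and solve one sub-problem per user. The nested index of a server at a state is the price at which that server stops being optimal [1], [2]. This number describes the optimal decision only if the server does not become optimal again at a higher price.

Theorem 1 of Yang *et al.* [1] asserts this monotonicity for both preemptive and non-preemptive scheduling. It concerns linear age and shifted geometric computing times. Its proof [1, Appendix C] uses further hypotheses. The preemptive part needs $p_m-p_{m-1}\le p_m^2$ for consecutive completion probabilities, and the non-preemptive part assumes a bound on the price sensitivity of the value function. Computing times need not have geometric tails, and the loss caused by stale data need not be linear.

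**Question 1.** *Does intra-indexability hold for general computing times and age penalties, with no relation between the server speeds?*

There are two descriptions of non-preemptive scheduling in [1]. In Section III there, a task runs until it finishes. In Section V-C, it may also be abandoned, and the paper argues that abandonment is never needed.

**Question 2.** *Does intra-indexability survive when a running task may be dropped?*

### B. Solution Approach

We let each server be either committed or interruptible, and answer both questions server by server. The standing conditions are those of Assumption 1 below.

- *Committed servers.* Every committed server is intra-indexable, even if other servers are interruptible. As its price rises, its disadvantage against the best alternative grows at least as fast as the optimal average cost (Theorem 1).
- *Nested index.* If all servers are committed, we obtain an exact formula and the precise division property at each age in the common support of the laws that has a positive index (Proposition 1).
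- *Converse.* For every non-deterministic law with finite second moment, permitting drops destroys intra-indexability in some system (Theorem 2).
- *Linear age.* An interruptible server with unbounded computing time fails whenever the upper limit of its hazard rate exceeds the best delivery rate of fresh tasks. For suitable prices of the other servers, it is strictly optimal at arbitrarily large multiples of its index (Theorem 3). This covers the computing times of [1]. Hence Theorem 1 of [1] is true when tasks run to completion on one server, and false in both scheduling modes when they may be dropped.

## II. Related Work

### A. Age-of-Information

With one type of server, Whittle indexability is known in considerable generality. Tripathi and Modiano [5] treat nonlinear penalties, and Niño-Mora [6] treats random arrivals with unreliable channels. Shisher and Sun [7] allow general penalties and general non-preemptive transmission times, and express the Whittle index through a Gittins index. Proposition 1 carries this type of representation over to heterogeneous servers. Mukherjee *et al.* [8] give a Lagrange index heuristic for non-preemptive updates on one shared channel. Li *et al.* [9] study age-optimal preemption and the role of the hazard rate.

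### B. Restless Multi-Arm Bandit

Indexability is due to Whittle [4]. Zou *et al.* [3] introduced partial indexability and precise division for heterogeneous unreliable channels. Their transmissions last one slot, so no task is ever in progress at a decision time.

Akbarzadeh and Mahajan [10, Proposition 2] prove that a discounted two-action bandit is indexable if its active action restarts the state from a fixed law. Theorem 1 uses this restart idea, together with Whittle's retirement argument [11]. Our setting has many priced actions, random durations, unbounded costs and the average-cost criterion. The passage to average cost follows Sennott's vanishing-discount method [12].

### C. Mobile Edge Computing

Chen *et al.* [2] introduced the two-layer MDP, intra-indexability and the nested index. Yang *et al.* [1] added the non-preemptive mode. We keep their layers and per-slot prices. As stated in [2] and in [1, Appendix B], selecting no server while a task is running drops that task.

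## III. System Model

### A. System Overview

We fix one user and omit its subscript. Time is slotted, tasks are generated at will, and at most one task is in progress. The servers are $1,\dots,M$. A task on server $m$ needs $Y_m\in\{1,2,\dots\}$ slots, independently of other tasks. Write
$$\bar Y_m=\mathbb E Y_m,\qquad p_m(e)=\mathbb P(Y_m=e+1\mid Y_m>e)\quad(e\ge0),$$
with $p_m(e)=1$ if $\mathbb P(Y_m>e)=0$. Each server is of one of two kinds.

- **Committed.** A task started on the server stays there until it finishes. No task migrates to it.
- **Interruptible.** A task on the server may be continued or dropped in each slot. If the system permits *migration*, the task may also move to another interruptible server.

A slot spent at age $a$ incurs a penalty $f(a)$.

**Assumption 1.** The function $f:\{1,2,\dots\}\to[1,\infty)$ is nondecreasing and unbounded, and $f(a+b)\le\kappa f(a)f(b)$ for some constant $\kappa$. Moreover, $\mathbb E\sum_{k=1}^{Y_m}f(k)<\infty$ for every $m$.

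Every system in this paper satisfies Assumption 1. It allows powers, exponentials and $1+\log a$. For $f(a)=a$ it requires only $\mathbb EY_m^2<\infty$.

The *shifted geometric model* of [1] has $f(a)=a$, with $p_m(e)=0$ for $e<\tau$ and $p_m(e)=p_m\in(0,1)$ for $e\ge\tau$. Here $\tau\ge1$ is the number of initial slots in which a task cannot finish.

### B. Problem Formulation

Given prices $\boldsymbol\nu\in[0,\infty)^M$ and $\nu_0=0$, the sub-problem is
$$\min_\pi\ \limsup_{H\to\infty}\frac1H\sum_{t<H}\mathbb E\big[f(\Delta_t)+\nu_{m_t}\big].\tag{1}$$
Here $\Delta_t$ is the age and $m_t\in\{0,1,\dots,M\}$ is the action in slot $t$. We write $\boldsymbol\nu_{-m}$ for the prices other than $\nu_m$.

## IV. Analysis Framework

### A. Transition Probabilities

A Layer 1 state is an age $A\ge1$ with no task in progress. A Layer 2 state $(A,e,m)$ records the age $A$, the elapsed computing time $1\le e<A$ and the current server. The generation age $D$ of [1] is $A-e$.

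Action $0$ leads to the Layer 1 state $A+1$. Action $j\ge1$, with $e=0$ in Layer 1, delivers the task with probability $p_j(e)$ and leads to the Layer 1 state $e+1$. Otherwise it leads to $(A+1,e+1,j)$.

### B. Multi-Layer MDP

No choice is made while a committed server works, so we treat its whole task as one step. The *decision states* are the Layer 1 states and the Layer 2 states on interruptible servers. Put $c_j(a)=\mathbb E\sum_{t<Y_j}f(a+t)$. The Bellman equation is
$$V(s)=\min_jQ(s,j),\tag{2}$$
where $j$ runs over the available actions and, for $s$ of age $A$,
$$Q(s,j)=\begin{cases}c_j(A)+(\nu_j-\gamma)\bar Y_j+\mathbb EV(Y_j),& j\text{ committed},\\ f(A)+\nu_j-\gamma+\mathbb E[V(s')\mid s,j],&\text{otherwise.}\end{cases}$$
A solution $(\gamma,V)$ is *regular* if, for some constant $C$ and all decision states,
$$-C\le V(s)\le Cf(A).\tag{3}$$

A *plan* is a sequence of actions followed until the next delivery. Let $T$ be the number of slots until that delivery and $Z$ the delivered age. The *value* of a plan from a state of age $A$ is
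$$\mathbb E\Big[\sum_{t<T}\big(f(A+t)+\nu_{m_t}-\gamma\big)+V(Z)\Big].\tag{4}$$
It is taken to be $+\infty$ if $\mathbb E\sum_{t<T}f(A+t)=\infty$. A plan or policy is *greedy* if all its actions attain the minimum in (2).

For $0<\alpha<1$, let $V_\alpha$ and $Q_\alpha$ be the optimal $\alpha$-discounted state and action values. Put $g_\alpha=(1-\alpha)V_\alpha(1)$ and $h_\alpha=V_\alpha-V_\alpha(1)$.

We say that the laws *overlap* if they all have the same smallest value, or if all servers are committed and the supports have a common point. The laws of the shifted geometric model overlap.

**Lemma 1.** *Fix $\boldsymbol\nu$.*

*(a) Every sequence $\alpha\uparrow1$ has a subsequence along which $(g_\alpha,h_\alpha,Q_\alpha-V_\alpha(1))$ converges pointwise to $(\gamma,V,Q)$ for a regular solution. For this solution, $C$ in (3) can be chosen to depend only on $f$ and an upper bound for $\gamma$.*

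*(b) For every regular solution, $V(s)$ is the least value of a plan from $s$, and greedy plans attain it. Likewise, $Q(s,j)$ is the least value of a plan that begins with $j$. The function $V$ is nondecreasing on Layer 1.*

*(c) All regular solutions have the same gain $\gamma(\boldsymbol\nu)$. If the laws overlap, the regular solution with $V(1)=0$ is unique, and its values $V(s)$ and $Q(s,j)$ are continuous in $\boldsymbol\nu$.*

The proof is in Appendix A. As usual [12], $\gamma(\boldsymbol\nu)$ is the optimal value of (1), although our proofs do not need this.

## V. Intra-Indexability and the Nested Index

### A. Passive Set and Intra-Indexability

At a decision state $s$ where server $m$ is available, define the *gap*
$$\Gamma_m(s;\boldsymbol\nu)=Q(s,m)-\min_{j\ne m}Q(s,j).$$
The minimum includes action $0$.

The gap is unambiguous when the laws overlap. In general we define it as $\limsup_{\alpha\uparrow1}\Gamma^\alpha_m(s;\boldsymbol\nu)$, where $\Gamma_m^\alpha$ is the same expression in $Q_\alpha$. By Lemma 1, this number is always the gap at $s$ of some regular solution, and the two definitions agree under overlap.

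**Definition 1 (Passive Set).** The passive set $\mathcal P^l_m(\boldsymbol\nu)$ consists of the decision states $s$ in Layer $l$ at which $m$ is available and $\Gamma_m(s;\boldsymbol\nu)\ge0$.

**Definition 2 (Intra-Indexability).** Server $m$ is intra-indexable if the following holds for every $\boldsymbol\nu_{-m}$ and each layer $l$. As $\nu_m$ increases, $\mathcal P^l_m(\boldsymbol\nu)$ is nondecreasing under inclusion, and each decision state of the layer at which $m$ is available eventually belongs to it.

These are statements (i) and (ii) of [1, Appendix C]. The main text of [1] speaks of cardinalities, but the sets can be infinite and inclusion is what the index requires.

**Definition 3 (Nested Index).** $I_m(s,\boldsymbol\nu_{-m})=\inf\{\nu_m\ge0:\Gamma_m(s;\boldsymbol\nu)>0\}$.

### B. Committed Servers

A committed server is available only in Layer 1, so only that layer needs attention.

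**Theorem 1.** *Let server $m$ be committed. The other servers may be of either kind, with or without migration. If $\boldsymbol\nu'$ is obtained from $\boldsymbol\nu$ by raising $\nu_m$, then for every age $a$,*
$$\Gamma_m(a;\boldsymbol\nu')-\Gamma_m(a;\boldsymbol\nu)\ \ge\ \gamma(\boldsymbol\nu')-\gamma(\boldsymbol\nu)\ \ge\ 0.\tag{5}$$
*Moreover, $\Gamma_m(a;\boldsymbol\nu)\to\infty$ as $\nu_m\to\infty$. Hence $m$ is intra-indexable. Its nested index is finite, it is optimal at all lower prices, and it is strictly suboptimal at all higher prices.*

The proof is in Appendix B. It needs neither a threshold structure nor an ordering of the servers.

We next express the index without reference to $\nu_m$. An *excursion* from a Layer 1 age $x$ is a policy that never uses $m$, together with a stopping time $\sigma$ of finite mean at which the user is in Layer 1. Its cost is
$$R=\mathbb E\Big[\sum_{t<\sigma}\big(f(\Delta_t)+\nu_{m_t}\big)+c_m(\Delta_\sigma)\Big].$$
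Taking infima over excursions from $x$, define
$$\lambda(x)=\inf_{\sigma\ge1}\frac{R-c_m(x)}{\mathbb E\sigma},\qquad \Phi(x,\lambda)=\inf_{\sigma\ge0}\big(R-\lambda\,\mathbb E\sigma\big).$$

**Proposition 1.** *Let all servers be committed, and let $a$ lie in the support of every $Y_j$. If $I_m(a,\boldsymbol\nu_{-m})>0$, then*
$$I_m(a,\boldsymbol\nu_{-m})=\lambda(a)-\frac{\mathbb E\,\Phi(Y_m,\lambda(a))}{\bar Y_m}.\tag{6}$$
*In that case precise division holds: $\Gamma_m(a;\boldsymbol\nu)$ is negative, zero or positive according as $\nu_m$ is below, equal to or above the index.*

The proof is in Appendix C. In the shifted geometric model the support condition holds for all $a>\tau$, that is, for every age seen after the first delivery.

As an example, take one server and $f(a)=a$. Then $\lambda(a)=a+\bar Y$, and (6) becomes
$$a+\frac{\mathbb E\big[(a-Y)_+(a-Y+1)-Y(Y-1)\big]}{2\bar Y}.$$
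This grows quadratically in $a$. The expression in [1, Proposition 2] is at most $a$ in this case, so it is not the exact index.

### C. Interruptible Servers

For a law $Y$, define the best delivery rate per paid slot of fresh tasks by
$$\eta=\max_{d\in\{1,2,\dots,\infty\}}\frac{\mathbb P(Y\le d)}{\mathbb E\min(Y,d)}.$$
The maximum exists because the ratio converges to its value at $d=\infty$. The next lemma is the fixed-cutoff restart principle of Luby *et al.* [13], adapted to include other servers.

**Lemma 2.** *Let $m$ be interruptible with rate $\eta$, and let $\nu_j\ge\nu_m/\eta$ for every other server $j$. Every plan from Layer 1 with $T<\infty$ almost surely pays at least $\nu_m/\eta$ in expected prices. Some plan using only actions $m$ and $0$ pays exactly this amount, and it has $\mathbb ET^2<\infty$ if $\mathbb EY_m^2<\infty$.*

**Theorem 2.** *Let $Y$ be any non-deterministic law with $\mathbb EY^2<\infty$. There is a system consisting of an interruptible server $m$ with law $Y$ and at most three committed servers, with overlapping laws and an eventually linear penalty, in which*
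$$\Gamma_m(s;\boldsymbol\nu)>0>\Gamma_m(s;\boldsymbol\nu')\tag{7}$$
*for some state $s$ and prices with $\nu_m<\nu'_m$ and $\boldsymbol\nu_{-m}=\boldsymbol\nu'_{-m}$. In particular, $m$ is not intra-indexable.*

Both proofs are in Appendix D. Theorem 2 chooses the penalty and the other servers to suit $Y$. For many laws no such choice is needed.

**Theorem 3.** *Let $f(a)=a$. Let $m$ be interruptible, with $Y_m$ unbounded and $\limsup_{e\to\infty}p_m(e)>\eta$. The other servers, if any, may have any laws and be of either kind, with or without migration. For every $r>1$ there are a Layer 2 state $s$ and prices satisfying (7), with $\boldsymbol\nu_{-m}=\boldsymbol\nu'_{-m}$ and $\nu'_m\ge r\nu_m>0$.*

The proof is in Appendix E. Server $m$ is thus the unique optimal action at a price at least $r$ times its nested index.

To see why, consider a task that has run for a long time. At a low price its result is too old to be useful, since the user would start a new task at once. At a high price the same result postpones an expensive update, and finishing it is cheaper than starting afresh.

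The ratio defining $\eta$ is a weighted average of hazard rates, with positive weight on $p_m(0)$. Theorem 3 therefore covers every unbounded law with a nondecreasing, non-constant hazard rate. In the shifted geometric model, $\eta=1/(\tau+1/p_m)<p_m$. The three theorems give the following classification.

**Corollary 1.** *(a) A server with a given non-deterministic law of finite second moment is intra-indexable in every system containing it if and only if it is committed.*

*(b) In each instance of the shifted geometric model, with or without migration, a server is intra-indexable if and only if it is committed.*

## VI. Conclusion

Under Assumption 1, committed servers are intra-indexable without any condition on speeds or on the shape of the laws. For non-deterministic laws with finite second moment, this guarantee cannot be extended to servers that allow drops. In the shifted geometric model, every such server fails.

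We have not classified interruptible servers with deterministic computing times, or systems in which a task may migrate but never be dropped. We make no claim about the asymptotic optimality of the multi-user policy, for which [1] also assumes a global attractor.

## Appendix A: Proof of Lemma 1

We use $f(a+t)\le\kappa f(a)f(t+1)$ for $t\ge0$. We also use the finite quantity $B(G)=\sum_{k\ge1}(2G-f(k))_+$.

**(a)** Running tasks back to back on server 1 shows that $V_\alpha$ is finite. Since the $i$-th delivery takes at least $i$ slots, it also gives
$$1\le g_\alpha\le\nu_1+\kappa\,\mathbb Ef(Y_1)\,\mathbb E\sum_{k=1}^{Y_1}f(k).\tag{8}$$
Costs are nonnegative and action sets are finite, so an optimal deterministic stationary policy exists. Splitting at the first delivery and subtracting $V_\alpha(1)$ gives
$$h_\alpha(s)=\min_{\text{plans}}\mathbb E\Big[\sum_{t<T}\alpha^t\big(f(A+t)+\nu_{m_t}-g_\alpha\big)+\alpha^Th_\alpha(Z)\Big].$$
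From Layer 1, the plans and the laws of $(T,Z)$ do not depend on the starting age. Hence $h_\alpha$ is nondecreasing, and thus nonnegative, on Layer 1.

Let $g_\alpha\le G$. Then $h_\alpha\ge-B(G)$ everywhere. The optimal plan from age 1 satisfies $\mathbb E\sum_{t<T}\alpha^t(f(1+t)-G)\le0$. Since $f\le2(f-G)+(2G-f)_+$, it follows that
$$\mathbb E\sum_{t<T}\alpha^tf(1+t)\le B(G).$$
Using this plan from age $a$ gives $h_\alpha(a)\le\kappa B(G)f(a)$. In Layer 2, dropping the task gives $h_\alpha(s)\le f(A)+\kappa B(G)f(A+1)$.

Thus $h_\alpha$ satisfies (3) with a constant depending only on $f$ and $G$. Extract a pointwise convergent subsequence. Dominated convergence, justified by Assumption 1, passes the discounted Bellman equation to the limit (2). Far along the subsequence we may take $G=\gamma+1$.

**(b)** Iterate $V(s)\le Q(s,j)$ along a plan of finite value. If the plan reaches a committed server, the iteration ends there. Otherwise the remainder after $n$ slots is $\mathbb P(T>n)V(s_n)$, where $s_n$ is the state reached without delivery. Its absolute value is at most $C\,\mathbb P(T>n)f(A+n)$, which is a term of a convergent series. So $V(s)$ is at most (4).

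Along a greedy plan every step is an equality. Since $V$ is bounded below and $f(a)\to\infty$, the series $\sum_n\mathbb P(T>n)f(A+n)$ must converge. Hence the plan has value $V(s)$. The same argument applies to $Q(s,j)$. Monotonicity on Layer 1 follows from (4).

**(c)** Let $(\gamma,V)$ and $(\gamma',V')$ be regular solutions, and put $\delta=V'-V$. Follow a $V$-greedy policy from age $Z_0=a$ at time $S_0=0$. Let $S_n$ and $Z_n$ be the time and age of its $n$-th delivery. By (b), every bounded stopping index $N$ satisfies
$$\delta(a)\le(\gamma-\gamma')\,\mathbb ES_N+\mathbb E\,\delta(Z_N).\tag{9}$$
Write $w_t=f(\Delta_t)+\nu_{m_t}$. Then
$$V(a)=\mathbb E\Big[\sum_{t<S_N}(w_t-\gamma)+V(Z_N)\Big],\qquad w_t\le2(w_t-\gamma)+(2\gamma-f(\Delta_t))_+.$$
The last term sums to at most $B(\gamma)$ between two deliveries. Therefore, for a constant $C_a$,
$$\mathbb E\sum_{n<N}f(Z_n)\le\mathbb E\sum_{t<S_N}w_t\le C_a(1+\mathbb EN).\tag{10}$$
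Taking $N$ constant shows that $\liminf_n\mathbb Ef(Z_n)<\infty$. Since $S_n\ge n$ and $|\delta|=O(f)$, inequality (9) rules out $\gamma'>\gamma$. By symmetry, $\gamma=\gamma'$.

Suppose the laws overlap at $z$. Every plan from Layer 1 with $T<\infty$ almost surely then has $\mathbb P(Z=z)\ge\min_j\mathbb P(Y_j=z)>0$. This is clear when all servers are committed. When $z$ is the common smallest value, the first slot in which the plan can deliver serves a task with elapsed time $z-1$.

Hence $N_z=\min\{n:Z_n=z\}$ has finite mean. By (10), $\mathbb E[f(Z_n);N_z>n]\to0$. Applying (9) to $\min(N_z,n)$ gives $\delta(a)\le\delta(z)$, and symmetry gives equality. By (b), $\delta$ takes the same constant value on Layer 2.

Finally, let the prices converge to $\boldsymbol\nu$. By (8) and (a), the normalized solutions satisfy (3) with a common constant. Each subsequential limit is a regular solution at $\boldsymbol\nu$, so uniqueness gives continuity. ∎

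## Appendix B: Proof of Theorem 1

Fix $\alpha<1$, and let primes refer to $\boldsymbol\nu'$. Because $m$ is committed,
$$Q_\alpha(a,m)=\mathbb E\sum_{t<Y_m}\alpha^tf(a+t)+K,\qquad K=\mathbb E\Big[\nu_m\sum_{t<Y_m}\alpha^t+\alpha^{Y_m}V_\alpha(Y_m)\Big].$$
The number $K$ does not depend on $a$. Raising a price raises the cost of every policy, so $V'_\alpha\ge V_\alpha$ and $K'>K$.

From a decision state $s$, follow a $\boldsymbol\nu$-optimal policy until the first time $\sigma\le\infty$ at which it selects $m$. Select $m$ then, and afterwards follow a $\boldsymbol\nu'$-optimal policy. Costs before $\sigma$ are equal under the two price vectors. At $\sigma$ the user is in Layer 1, because no task migrates to $m$. Hence
$$V'_\alpha(s)-V_\alpha(s)\le\mathbb E[\alpha^\sigma](K'-K)\le K'-K.\tag{11}$$
An action $j\ne m$ has the same immediate cost under both price vectors and lasts at least one slot. By (11), $Q'_\alpha(a,j)-Q_\alpha(a,j)\le\alpha(K'-K)$. On the other hand, $Q'_\alpha(a,m)-Q_\alpha(a,m)=K'-K$. Using (11) again at $s=1$,
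$$\Gamma^\alpha_m(a;\boldsymbol\nu')-\Gamma^\alpha_m(a;\boldsymbol\nu)\ge(1-\alpha)(K'-K)\ge g'_\alpha-g_\alpha\ge0.$$
By Lemma 1(a) and (c), $g_\alpha\to\gamma(\boldsymbol\nu)$ and $g'_\alpha\to\gamma(\boldsymbol\nu')$. Taking upper limits of the two gaps proves (5).

Now let $\nu_m\to\infty$. If $\gamma(\boldsymbol\nu)$ is unbounded, (5) gives $\Gamma_m(a;\boldsymbol\nu)\to\infty$. Otherwise Lemma 1(a) provides one constant $C$ for all $\nu_m$, and
$$\Gamma_m(a;\boldsymbol\nu)\ge Q(a,m)-Q(a,0)\ge(\nu_m-\gamma)\bar Y_m-C-f(a)-Cf(a+1)\to\infty.$$
The remaining assertions follow from Definitions 1–3. ∎

## Appendix C: Proof of Proposition 1

The laws overlap at $a$, so $\Gamma_m(a;\boldsymbol\nu)$ is continuous in $\nu_m$. By Theorem 1 it is nondecreasing, and it vanishes at the index when the index is positive. The right side of (6) does not involve $\nu_m$. It therefore suffices to show that every zero of the gap equals that right side.

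Suppose $\Gamma_m(a;\boldsymbol\nu)=0$. Put $K=(\nu_m-\gamma)\bar Y_m+\mathbb EV(Y_m)$, so that $Q(x,m)=c_m(x)+K$. Iterating the Bellman inequality along an excursion from $x$ with $R<\infty$ gives
$$V(x)\le R-\gamma\,\mathbb E\sigma+K.\tag{12}$$
The remainder vanishes as in Lemma 1(b), by (3) and $R<\infty$. If $\sigma\ge1$, the left side of (12) can be replaced by $\min_{j\ne m}Q(x,j)$.

Both inequalities are attained. For the first, act greedily and stop at the first state where $m$ is optimal. For the second, begin with the best action other than $m$ and then do the same. Indeed, $m$ is optimal at $a$, and each delivery has age $a$ with probability bounded away from zero. The number of deliveries before stopping thus has finite mean. The argument for (10) shows that the accumulated cost, and hence $\sigma$, has finite mean. Every step is an equality, so equality holds in the limit.

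Consequently,
$$V(x)=\Phi(x,\gamma)+K,\qquad \min_{j\ne m}Q(a,j)=\min_{\sigma\ge1}\big(R-\gamma\,\mathbb E\sigma\big)+K.$$
Since the gap at $a$ is zero, the last minimum equals $c_m(a)$. As it is attained, $\gamma=\lambda(a)$. Substituting the first identity into the definition of $K$ gives
$$0=(\nu_m-\gamma)\bar Y_m+\mathbb E\,\Phi(Y_m,\gamma).$$
So $\nu_m$ equals the right side of (6). ∎

## Appendix D: Proofs of Lemma 2 and Theorem 2

### A. Proof of Lemma 2

Until it first uses another server, a plan consists of idle slots and runs of fresh tasks on $m$. Suppose run $i$ has planned length $d_i\le\infty$ and is reached with probability $r_i$. Its expected price is
$$\nu_mr_i\,\mathbb E\min(Y_m,d_i)\ge(\nu_m/\eta)\,r_i\,\mathbb P(Y_m\le d_i).$$
With the remaining probability $1-\sum_ir_i\mathbb P(Y_m\le d_i)$, the plan uses another server and pays at least $\nu_m/\eta$ there. Adding these amounts proves the lower bound.

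For equality, repeat runs of a length $d$ that attains $\eta$, dropping each unfinished task. Then $T$ has a geometric tail if $d<\infty$, and $T=Y_m$ if $d=\infty$. ∎

In the next two subsections, $y$ is the smallest value of $Y$ and $q=\mathbb P(Y=y)\in(0,1)$. Every law used has smallest value $y$, so the regular solution is unique up to a constant. We normalize $V(y)=0$. Then $V(Z)\ge0$ for every delivered age $Z$.

### B. Theorem 2 for Bounded Laws

Let $z>y$ be the largest value of $Y$. Since $\mathbb P(Y>1)>0$, we have $\eta<1$. Use the single server $m$. For large $n$, put $A=n^2$ and $N=n^2+n+z+2$, and let
$$f(a)=\begin{cases}1,&a\le y,\\2,&y<a\le N,\\a,&a>N.\end{cases}$$
At $s=(A,z-1,m)$, one more slot surely finishes the task. Hence
$$\Gamma_m(s)=\nu_m+V(z)-V(A+1).\tag{13}$$
Running one task to completion gives
$$V(a)\le c_m(a)+(\nu_m-\gamma)\bar Y+\mathbb EV(Y).\tag{14}$$
Average (14) over $a$ with the law of $Y$. Since $\mathbb Ec_m(Y)=2\bar Y-q$, we get $\gamma\le2+\nu_m-q/\bar Y$.

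*Low price.* Take $\nu_m=q/(2\bar Y)$, so that $\gamma\le2-\nu_m$. We have $\mathbb EV(Y)\le(1-q)V(z)$. Thus (14) gives first $V(z)=O(1)$, and then $V(a)\le O(1)$ for all $a\le N-z$, uniformly in $n$.

Each slot of a greedy plan from $z$ contributes at least $\nu_m$ to (4). That plan therefore has $\mathbb ET=O(1)$ and $\mathbb P(T>n)=O(1/n)$. Follow it from age $A+1$ for $n$ slots, and take action $0$ if it has not delivered by then. The slot costs agree with those from age $z$, and the omitted part of the plan has nonnegative value. The state reached without delivery is $A+n+2=N-z$. Hence $V(A+1)\le V(z)+O(1/n)$, and (13) is positive for large $n$.

*High price.* Fix $\nu'_m>\nu_m$, independent of $n$, with $\nu'_m/\eta-1>\nu'_m$. For large $n$ we have $\gamma\le2+\nu_m'\le N$. Lemma 2, applied to a greedy plan from $y$, gives
$$0=V(y)\ge\frac{\nu'_m}{\eta}-\sum_{k\ge y}(\gamma-f(k))_+\ge\frac{\nu'_m}{\eta}-1-N(\gamma-2)_+.$$
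Idling from age $z$ to age $A+1$ then shows that
$$V(A+1)-V(z)\ge(A+1-z)(\gamma-2)\ge\frac{A+1-z}{N}\Big(\frac{\nu'_m}\eta-1\Big).$$
The right side exceeds $\nu'_m$ for large $n$. So (13) is negative at price $\nu'_m$, which proves (7).

### C. Theorem 2 for Unbounded Laws

Put $x=2y+1$, $L=3y+2$ and $\ell=2L-x=4y+3$. For small $\varepsilon>0$, let $f(a)=1$ for $a<2L$ and $f(a)=a/\varepsilon^2$ for $a\ge2L$. Besides $m$, use three committed servers.

| Server | Computing time | Price |
|---|---|---|
| 1 | $y$ | $\varepsilon^{-1/2}$ |
| 2 | $y$ with probability $1-\varepsilon$, otherwise $\ell$ | $(x+q)/y$ |
| 3 | $L$ with probability $1-\varepsilon$, otherwise $y$ | $1$ |

We compare $\nu_m=0$ with $\nu'_m=q$. Limits are taken as $\varepsilon\to0$. The constants $c>0$ and those in $O(\cdot)$ depend only on $Y$. Write $g=\gamma-1$, which is nonnegative by (8).

*Step 1: Basic estimates.* Server 1 gives $0\le V(L)\le V(\ell)\le y\varepsilon^{-1/2}$, since $\ell+y\le2L$. Hence $\varepsilon V(L)$ and $\varepsilon V(\ell)$ are $o(1)$. For $b\le L$,
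$$Q(b,3)=(1-g)\bar Y_3+(1-\varepsilon)V(L).\tag{15}$$
The inequality $V(L)\le Q(L,3)$ gives $g\le1$. It follows that
$$Q(b,3)\ge V(L)-o(1)\quad(b\le L),\qquad Q(b,2)=x+q-gy+o(1)\quad(b\le x).\tag{16}$$

Call a plan *safe* if, absent an earlier delivery, it starts server 2 at an age at most $x$ or server 3 at an age at most $L$.

Since $Y$ is unbounded, every sequence of actions $m$ and $0$ at ages below $2L$ avoids delivery with probability at least $c$. Consider an unsafe plan from an age at most $L$. Either it uses server 1 with probability at least $c$, or it spends a slot at age $2L$ with probability at least $c\varepsilon$. Slots at ages below $2L$ contribute at least $-1$ each to (4), and all other terms are nonnegative. So the plan has value at least $c\varepsilon^{-1/2}-O(1)$.

The only safe plan from the Layer 1 state $L$ starts server 3 at once. If that plan is greedy, (15) gives $(1-g)\bar Y_3=\varepsilon V(L)$. Therefore
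$$V(L)\ge c\varepsilon^{-1/2}-O(1)\quad\text{or}\quad g=1-o(1).\tag{17}$$

Call a decision state *critical* if it has age $x-1$ or is the Layer 1 state $x$. A plan that takes action $m$ at a critical state cannot afterwards start server 2 at an age at most $x$.

*Step 2: At price $0$, every critical state has a positive gap.* From age $y$, run $m$ for $y$ slots. If the task is unfinished, drop it and start server 2 at age $x$. This gives
$$0=V(y)\le(1-q)(x+q)-g\big[y+(1-q)(y+1)\big]+o(1).$$
The bracket exceeds $(1-q)(x+q)$ by $q(y-1+q)>0$. So $g$ is bounded away from 1, and (17) gives $V(L)\to\infty$.

A plan that begins with $m$ at a critical state $s$ is either unsafe or reaches server 3 with probability at least $c$. Hence $Q(s,m)\to\infty$. The alternative is server 2 at age $x$, preceded by action $0$ if the age is $x-1$. By (16), its value is $O(1)$. Thus $\Gamma_m(s)>0$ at all critical states for small $\varepsilon$.

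*Step 3: At price $q$, some critical state has a negative gap.* Take a greedy plan from $y$ that uses $m$ only where $m$ is the unique minimizer in (2). Its value is $0$, so it is safe.

Suppose it ends with server 2 at age $b\le x$. A run on $m$ can deliver only if it lasts at least $y$ slots. The only such run that fits starts at age $y$, lasts exactly $y$ slots and forces $b=x$. Without that run, the value is at least
$$x+q-gb-o(1)\ge q-o(1).$$
With that run, the value is
$$y(q-g)+(1-q)(x+q-gy-g)+o(1)\ge q(1-q)-o(1).$$
Both are positive for small $\varepsilon$, a contradiction.

The plan therefore ends with server 3. By (16), $0\ge cV(L)-O(1)$, so (17) gives $g=1-o(1)$. Idling shows that $V(b)\le V(L)-g(L-b)$ for $b\le L$. By (16), server 3 is then not greedy at any age below $L$, so the plan starts it exactly at $L$. Taking $b=y$ also gives $V(L)\ge2y+2-o(1)$.

Suppose the plan takes action $0$ at both ages $x-1$ and $x$. From age $x+1$, a run of $y$ slots followed by a drop would end beyond $L$. So no delivery is possible between ages $x$ and $L$, and
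$$V(x)\ge V(L)-g(y+1).$$
However, running $m$ for $y$ slots from $x$ and dropping an unfinished task gives
$$V(x)\le y(q-g)+(1-q)(V(L)-g)=V(L)-g(y+1)-q\big(V(L)-y-g\big).$$
The last bracket is positive, a contradiction.

Hence the plan uses $m$ at some critical state $s$. By the tie-breaking rule, $\Gamma_m(s)<0$ at price $q$. Together with Step 2, this proves (7). ∎

## Appendix E: Proof of Theorem 3

All estimates below hold for every regular solution, normalized by $V(1)=0$. They therefore apply to $\Gamma_m$ whether or not the laws overlap.

*Step 1: The value function in Layer 1.* Put $u=\nu_m/\eta$ and $\theta=\sqrt{2u}$. Assume $u\ge1$ and $\nu_j\ge u$ for all other servers. Let $\Psi(a)=\sum_{i\ge a}(\gamma-i)_+$. In this step, the constants in $O(\cdot)$ depend only on the law of $Y_m$.

Since $V\ge0$ on Layer 1, a greedy plan from age 1 satisfies $\mathbb E[T(T+1)/2-\gamma T]\le0$. By Jensen's inequality, $\mathbb ET\le2\gamma$. Using the same plan from age $a$ gives
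$$0\le V(a)\le2\gamma a.\tag{18}$$
Lemma 2, applied to that plan, gives $0=V(1)\ge u-\Psi(1)$. Monotonicity and action $0$ give $V(i+1)-V(i)\ge(\gamma-i)_+$. Summing over $i<a$,
$$V(a)\ge\Psi(1)-\Psi(a)\ge u-\Psi(a).\tag{19}$$
For an upper bound, idle until age $\max(a,\lceil\gamma\rceil)$ and then use the cheapest plan of Lemma 2. That plan has $\mathbb ET^2=O(1)$ and $Z\le T$. With (18), this gives
$$V(a)\le u-\Psi(a)+O(a+\gamma).\tag{20}$$
Now $\Psi(a)=\frac12(\gamma-a)_+^2+O(\gamma)$. At $a=1$, (19) and (20) give $\gamma^2=2u+O(\gamma)$. Hence
$$\gamma=\theta+O(1),\qquad V(a)=u-\tfrac12(\theta-a)_+^2+O(a+\theta).\tag{21}$$

*Step 2: The state and the prices.* Choose $p>\eta$ such that $p_m(n)\ge p$ for infinitely many $n$. Fix an integer $k\ge2$ with $p(1-1/k)^2>\eta$. Constants may now also depend on $k$. For large $n$ with $p_m(n)\ge p$, set
$$s=(kn,n,m),\qquad \nu_m=\eta n^{3/2},\qquad\nu'_m=\tfrac12\eta k^2n^2,\qquad\nu_j=\tfrac12k^2n^2\ \ (j\ne0,m).$$
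Step 1 applies at both prices, and $\nu'_m/\nu_m\to\infty$.

*Step 3: The low price.* Here $u=n^{3/2}$, so $\gamma=O(n^{3/4})<n$ for large $n$. By (21), $Q(s,0)=u+O(n)$. By (19), $V(a)\ge u$ for all $a\ge n$.

A plan that begins with $m$ at $s$ pays $\eta u$ in its first slot. Every slot contributes a nonnegative amount to (4), since the age exceeds $\gamma$. The user next enters Layer 1, by a delivery or a drop, at an age greater than $n$. Thus $Q(s,m)\ge\eta u+u$, and
$$\Gamma_m(s;\boldsymbol\nu)\ge Q(s,m)-Q(s,0)\ge\eta n^{3/2}-O(n)>0.$$

*Step 4: The high price.* Here $u=\frac12k^2n^2$ and $\theta=kn$. By (21), $Q(s,0)=u+O(n)$. If migration to a server $j$ is available, then $Q(s,j)\ge\nu_j-\Psi(kn)\ge u-O(n)$.

Now serve on $m$ for one slot, and drop the task if it is unfinished. By (21),
$$\begin{aligned}Q(s,m)&\le\eta u+p_m(n)V(n+1)+(1-p_m(n))V(kn+2)+O(n)\\&\le u-\big[p(1-1/k)^2-\eta\big]u+O(n).\end{aligned}$$
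The bracket is a positive constant, and $u$ has order $n^2$. Therefore $\Gamma_m(s;\boldsymbol\nu')<0$ for large $n$. This proves (7), with $\nu'_m\ge r\nu_m$ once $n$ is large enough. ∎
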